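# Binary factorizations of low-rank matrices: a subpolynomial bound for the log-rank problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rank-one factors with entries in $\{0,1\}$ are needed to decompose a binary matrix of real rank $r$. We show that $\exp(r^{o(1)})$ factors suffice and, more strongly, that the deterministic communication complexity of the matrix is $r^{o(1)}$. The best earlier bound that we know of is $O(\sqrt r)$, and the log-rank conjecture predicts a power of $\log r$. The main step is to find, in any sign matrix of rank $r$, a submatrix of density $\exp(-r^{o(1)})$ whose normalized nuclear norm is $r^{o(1)}$. Along the way, we prove a covering theorem for compressions of a positive semidefinite matrix, and a decoupling inequality for random vectors whose second moments are stable under conditioning.

## 1 Introduction

A matrix of rank $r$ is a sum of $r$ matrices $uv^\top$. Many more terms may be needed if $u$ and $v$ must be non-negative or binary. Bach [3] relaxes such structured factorizations through gauge functions, with binary factors as the main example. These gauges control the total weight of a decomposition and leave the number of factors free.

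In this paper, we bound that number for binary matrices. The log-rank conjecture of Lovász and Saks [17] states that a binary matrix of rank $r$ has deterministic communication complexity $(\log r)^{O(1)}$. Equivalently, it is a sum of $\exp((\log r)^{O(1)})$ binary rank-one matrices.

Ben-Sasson, Lovett and Ron-Zewi [5] derived the bound $O(r/\log r)$ from the polynomial Freiman–Ruzsa conjecture. Lovett [18] proved $O(\sqrt r\log r)$, and Sudakov and Tomon [21] removed the logarithm. There are examples that require $\log^{2-o(1)}r$ bits [13]. In Rothvoss' proof [20] of Lovett's theorem, the factor $\sqrt r$ is the worst-case value of a convex factorization norm, and this value is attained. We show that the norm becomes $r^{o(1)}$ on a large submatrix.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every matrix $X$ with entries in $\{0,1\}$ and real rank $r\ge1$ has deterministic communication complexity at most $C_\varepsilon r^\varepsilon$. In particular,*
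$$X=\sum_{i=1}^{m}u_iv_i^\top\qquad\text{with binary vectors }u_i,v_i\text{ and }\log_2 m\le C_\varepsilon r^\varepsilon .$$

We do not prove the conjecture itself. The constant $C_\varepsilon$ grows very fast as $\varepsilon\to0$.

For a matrix $M$ with entries in $\{-1,1\}$, let $d(M)$ be its nuclear norm divided by the square root of its number of entries. We have $1\le d(M)\le\sqrt{\operatorname{rank}M}$. The *density* of a submatrix is the fraction of the entries that it contains. In Section 6, we deduce Theorem 1 from the following statement.

**Proposition 1.** *Let $\varepsilon>0$ and let $r$ be large enough. Every sign matrix of rank at most $r$ has a submatrix $M$ of density at least $\exp(-r^\varepsilon\log r)$ with $d(M)\le r^\varepsilon$.*

The proof has two parts.

In Sections 3 and 4, we pass to a submatrix with a factorization whose second moments cannot be changed by revealing a few bits about a row or a column. We show that the factors then decouple: a bounded multilinear map that is small on independent columns is also small on copies of a single column. The entropy argument behind this is in Appendix A.

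In Section 5, we treat the rows as a real algebraic set, on which each column is a linear function with constant square. If $d(M)$ is large, decoupling provides many approximate differential operators along this set that do not annihilate a typical column. The product rule and Ramsey's theorem then contradict the fact that its square is constant.

**Related work.** Barak, Kothari and Steurer [4] connected the log-rank problem with quantum entanglement, by adapting Lovett's argument to separable states. We use tools from quantum information in the other direction.

- Proposition 2 replaces a quantum message by a classical one, in the spirit of Aaronson [1]. The last step of its proof resembles the type-2 argument of [15].
- Combining the chain rule with a recovery map follows [6, 11].
- The labels in Appendix A are a variant of random purification [22], which was used to clone mixed states in [10].

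For polynomials on the discrete cube, a related conflict between boundedness and small influences appears in [9].

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The orthogonal projector onto $W$ is $P_W$. Asymptotic notation refers to $r\to\infty$, and implied constants may depend on all fixed parameters. The one exception is that the constant in an exponent $O(\gamma)$ is absolute.

## 2 Review of entropy and Gaussian inequalities

A *state* is a positive semidefinite matrix of trace one. For a state $\sigma$ on a tensor product, subscripts denote partial traces. We write $H(\sigma)=-\operatorname{tr}\sigma\log\sigma$, $H(C|B)=H(\sigma_{BC})-H(\sigma_B)$ and $I(A:C|B)=H(A|B)-H(A|BC)$.

**Entropy.** We use the following facts from [24]: subadditivity, strong subadditivity, the chain rule, the bound $|H(A|B)|\le\log\dim A$, and the monotonicity of relative entropy under channels. Moreover, changing a state by $\delta$ in nuclear norm changes $H(A|B)$ by $O(\delta\log\dim A+1)$ [2].

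**Recovery maps** [14, Theorem 2.1]. For $\omega\in\mathbb R$, let
$$\mathcal R_\omega(Y)=V(Y\otimes I_C)V^*,\qquad V=\sigma_{BC}^{(1-i\omega)/2}\sigma_B^{-(1-i\omega)/2}.$$
This is a channel on the support of $\sigma_B$. It maps $\sigma_B$ to $\sigma_{BC}$ and multiplies ranks by at most $\dim C$. There is a fixed law for $\omega$ such that every extension $\sigma_{ABC}$ satisfies
$$-\mathbb E_\omega\log\big\|\sigma_{ABC}^{1/2}\,\mathcal R_\omega(\sigma_{AB})^{1/2}\big\|_*^2\le I(A:C|B).\tag{1}$$

**Gaussian variables.** Let the $g_i$ be independent standard Gaussian variables.

- If the $Z_i$ are $N\times N$ matrices with $\sum Z_iZ_i^*\preceq mI$ and $\sum Z_i^*Z_i\preceq mI$, then $\mathbb E\|\sum g_iZ_i\|_{\rm op}=O(\sqrt{m\log 2N})$ [23].
- By Sudakov's inequality, a set of Gaussian width $w$ has a $\delta$-net of size $\exp(O(w^2/\delta^2))$ [16].
- A Gaussian polynomial of fixed degree and $L^2$-norm one lies in $[-\delta,\delta]$ with a probability that tends to zero with $\delta$, uniformly in the dimension [7].

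## 3 Covering the compressions of a positive semidefinite matrix

Let $R$ act on $\mathbb C^N\otimes\mathbb C^r$, with $0\preceq R\preceq I$. For $\varphi\in\mathbb C^N$, its compression is the $r\times r$ matrix
$$R_\varphi=(\varphi\otimes I)^*R(\varphi\otimes I).$$
We show that every compression is dominated by a member of a short list, with little loss in the trace.

**Proposition 2.** *For every $\gamma>0$ there is $\gamma'\in(0,\gamma)$ such that the following holds for large $r$. If $\log N\le r^{\gamma'}$, there is a list of at most $\exp(r^\gamma)$ matrices $0\preceq\Omega\preceq I$ such that, for every $\varphi$ with $|\varphi|\le1$, some member satisfies*
$$R_\varphi\preceq 8\Omega+r^{-\gamma'}I,\qquad \operatorname{tr}\Omega\le r^\gamma\operatorname{tr}R_\varphi .$$

We remove the large eigenvalues of $R_\varphi$ a little at a time, using the following lemma. It is proved in Appendix A.

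**Lemma 1.** *Fix $0<\gamma\le10^{-2}$ and $0<\alpha\le\gamma^2/20$. Let $\theta=r^{-\alpha}$, $\rho=\theta^4$, $\log N\le1/\theta$, $\lambda\in[\theta,1]$ and $D\ge1$. Call a pair $(\varphi,W)$ with $|\varphi|=1$ admissible if*

*(a) $W$ has dimension $D$ and is spanned by eigenvectors of $R_\varphi$ with eigenvalues in $[\lambda,\lambda+\rho]$;*

*(b) $R_\varphi$ has at most $r^{\gamma^2}D$ eigenvalues above $\rho$.*

*For large $r$, there is a list of $\exp(r^{O(\gamma)})$ matrices $0\preceq\Omega\preceq I$ of trace at most $r^{O(\gamma)}D$ such that every admissible pair has $\operatorname{tr}(\Omega P_W)\ge r^{-O(\gamma)}D$ for some member.*

**Proof of Proposition 2.** It is enough to treat small $\gamma$ and to obtain exponents $O(\gamma)$. By adding a coordinate on which $R$ vanishes, we may assume $|\varphi|=1$. Let $J=\lceil3/\gamma^2\rceil$. For $0\le i\le J$, let $\alpha_i=5^{i-J}\gamma^2/20$ and $\theta_i=r^{-\alpha_i}$. Take $\gamma'=\alpha_0/2$.

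We maintain a contraction $L$, starting from $L=I$, and we set
$$Y_i=(LR_\varphi L^*-\theta_iI)_+,\qquad \Phi_i=\operatorname{tr}Y_i .$$
Suppose that $\Phi_0>\theta_0$. Since $\Phi_0\le\dots\le\Phi_J\le r$, some $i<J$ has $\Phi_{i+1}\le r^{\gamma^2/2}\Phi_i$. Put $\rho=\theta_i^4$.

The eigenvalues of $Y_i$ below $\theta_0/(2r)$ contribute at most $\Phi_i/2$. Cut the remaining range at the multiples of $\rho$ and at the powers of two. This gives at most $2/\rho$ intervals, so one of them contributes at least $\rho\Phi_i/4$. The corresponding eigenspace $W$, of dimension $D$, satisfies
$$\frac{\rho\Phi_i}{4}\le D\le\frac{\operatorname{tr}R_\varphi}{\theta_i},\qquad Y_i\succeq\frac{\rho\Phi_i}{8D}P_W .$$
Moreover, $LR_\varphi L^*$ has at most $2\Phi_{i+1}/\rho\le r^{\gamma^2}D$ eigenvalues above $\rho$.

Lemma 1 therefore applies to $(I\otimes L)R(I\otimes L)^*$, with $\lambda\in\theta_i+\rho\mathbb N$. It gives $\Omega$ with $\operatorname{tr}(\Omega Y_i)\ge r^{-O(\gamma)}\Phi_i$ and $\operatorname{tr}\Omega\le r^{O(\gamma)}\operatorname{tr}R_\varphi$. We replace $L$ by $(I-\Omega)^{1/2}L$.

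For every $k$, the new matrix $LR_\varphi L^*$ is at most $(I-\Omega)^{1/2}Y_k(I-\Omega)^{1/2}+\theta_kI$. Hence $\Phi_k$ drops by at least $\operatorname{tr}(\Omega Y_k)\ge0$. In particular, $\Phi_i$ is multiplied by at most $1-r^{-O(\gamma)}$. The process thus stops after $r^{O(\gamma)}$ rounds, with
$$\|LR_\varphi L^*\|_{\rm op}\le2\theta_0,\qquad\|I-L\|_*\le r^{O(\gamma)}\operatorname{tr}R_\varphi .$$

Each round is specified by $i,\lambda,D$ and an index in a list. So the final $L$ takes $\exp(r^{O(\gamma)})$ values as $\varphi$ varies. Writing $y=L^*y+(I-L^*)y$ gives
$$R_\varphi\preceq4\theta_0I+2(I-L)(I-L)^* .$$
The matrices $\frac14(I-L)(I-L)^*$ form the required list. ∎

## 4 Stable factorizations and decoupling

### 4.1 Stable factorizations

Let $y$ be a random vector on a finite probability space, with $\Sigma=\mathbb E\,yy^\top$. We call $y$ *$(B,\zeta)$-stable* if every partition of the space into at most $e^B$ cells satisfies
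$$\mathbb E\|\Sigma_C-\Sigma\|_*\le\zeta ,$$
where $C$ is the random cell and $\Sigma_C=\mathbb E[yy^\top|C]$.

In that case, a linear image $Ty$ is $(B,\zeta\|T\|_{\rm op}^2)$-stable. Also, for $B\ge1$, a partition into two cells gives
$$\mathbb E\big||y|^2-\operatorname{tr}\Sigma\big|\le\zeta.\tag{2}$$

**Proposition 3.** *Every sign matrix of rank at most $r$ has a submatrix $M$ of density at least $\exp(-r^\varepsilon\log r)$ with the following property. Its rows and columns are represented by vectors $a,b\in\mathbb R^r$ with $a^\top b=M_{ab}/d(M)$. Under the uniform distributions, $a$ and $b$ have the same second moment $\Sigma$, of trace one, and both are $(r^{\varepsilon/2},3r^{-\varepsilon/4})$-stable.*

**Proof.** Let $\eta=r^{-\varepsilon}$, and choose $M$ to minimize $\log d(M)+\eta\log(1/\text{density})$. The density bound follows from $1\le d(M)\le\sqrt r$. The singular value decomposition gives the vectors.

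Keep only a cell $C$ of rows, of probability $q_C$. This multiplies $d(M)$ by $F_C=\|\Sigma_C^{1/2}\Sigma^{1/2}\|_*$, so minimality gives $F_C\ge q_C^\eta$. For a partition into at most $e^B$ cells, we get $\mathbb EF_C\ge1-\eta B$.

There are orthogonal matrices $U_C$ with $|\Sigma_C^{1/2}-\Sigma^{1/2}U_C|^2=\operatorname{tr}\Sigma_C+1-2F_C$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\Sigma_C-\Sigma\|_*\le\mathbb E\Big[|\Sigma_C^{1/2}-\Sigma^{1/2}U_C|\big(1+\sqrt{\operatorname{tr}\Sigma_C}\big)\Big]\le2\sqrt{2\eta B}.$$
Take $B=r^{\varepsilon/2}$. The same argument applies to columns. ∎

### 4.2 Decoupling

**Proposition 4.** *For every $\gamma>0$ there is $\gamma'\in(0,\gamma)$ such that the following holds for large $r$. Let $y\in\mathbb R^r$ be $(r^\gamma,r^{-\gamma})$-stable, with second moment $\Sigma$ of trace one. Let $\varphi\in\mathbb C^N$ be any random vector on the same space, with $|\varphi|\le1$ and $\log N\le r^{\gamma'}$. Then, for $0\preceq R\preceq I$,*
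$$\mathbb E\,y^\top R_\varphi y\le r^\gamma\,\mathbb E\operatorname{tr}(R_\varphi\Sigma)+r^{-\gamma'}.$$

**Proof.** The eigenvalues of $\Sigma$ below $r^{-2}$ sum to at most $1/r$. Group the others into $O(\log r)$ dyadic ranges, with projectors $P_i$. Then
$$\mathbb E\,y^\top R_\varphi y\le O(\log r)\Big(r^{-1}+\sum_i\mathbb E\,y^\top P_iR_\varphi P_iy\Big).$$

Apply Proposition 2, with exponent $\gamma/2$, to the compressions $P_iR_\varphi P_i$. The choice of $\Omega$ defines a partition of the probability space. Stability gives
$$\mathbb E\,y^\top P_i\Omega P_iy\le\mathbb E\operatorname{tr}(\Omega P_i\Sigma P_i)+r^{-\gamma}\le2r^{\gamma/2}\,\mathbb E\operatorname{tr}(R_\varphi P_i\Sigma P_i)+r^{-\gamma}.$$
Sum over $i$, and decrease $\gamma'$ to absorb the logarithms. ∎

**Proposition 5.** *For all $\gamma,\alpha>0$ and $s\ge1$ there is $\beta>0$ with the following property. Let $y_1,\dots,y_s$ be random vectors on one space, each as in Proposition 4. Let $y_1',\dots,y_s'$ be independent, with the same individual laws. If $T$ is linear, $\|T\|_{\rm op}=O(1)$ and $\mathbb E|T(y_1'\otimes\dots\otimes y_s')|^2\le r^{-\alpha}$, then with probability $1-o(1)$,*
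$$|T(y_1\otimes\dots\otimes y_s)|\le r^{-\beta}.$$

**Proof.** Let $G$ be the event that all $|y_i|\le2$. By (2), it has probability $1-o(1)$. Take the $y_i'$ independent of the $y_i$, and put
$$v_i=\mathbb E\big[1_G\,|T(y_1\otimes\dots\otimes y_i\otimes y'_{i+1}\otimes\dots\otimes y'_s)|^2\big].$$
Then $v_1\le r^{-\alpha}$.

Suppose that $v_i\le r^{-\alpha_i}$. Apply Proposition 4 with exponent $\min(\gamma,\alpha_i/2)$, with $y=y_{i+1}$ and $\varphi=2^{-i}1_G\,y_1\otimes\dots\otimes y_i$. For $R$, take a constant multiple of $T^*T$ averaged over the last $s-i-1$ vectors. The right-hand side is then controlled by $v_i$. We obtain $v_{i+1}\le r^{-\alpha_{i+1}}$, where $\alpha_{i+1}>0$ depends only on $\gamma$ and $\alpha_i$. Markov's inequality applied to $v_s$ concludes the proof. ∎

## 5 Local polynomial representations

We now prove Proposition 1, for $\varepsilon<1$. Take the submatrix of Proposition 3, and assume for a contradiction that $d=d(M)>r^\varepsilon$. Let $\gamma=\varepsilon/20$, and let $\gamma'$ be given by Proposition 4.

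Let $\mathcal A$ be the set of row vectors with $\frac12\le|a|^2\le2$. By (2), it has probability $1-o(1)$. Each column $b$ defines a function $f_b(a)=a^\top b$ on $\mathcal A$, and
$$f_b^2=d^{-2}.$$

### 5.1 Representations of minimum norm

Let $e_D(u)=(1,u,u^{\otimes2},\dots,u^{\otimes D})$. We identify a polynomial $p$ of degree at most $D$ with its vector of symmetric coefficient tensors, so that $p(u)=\langle p,e_D(u)\rangle$. For fixed $D$, we have
$$e_D(u+u')=e_D(u)*e_D(u'),$$
where $*$ is a linear map of norm $O(1)$ on the tensor product.

A *feature map* is a function $z:\mathcal A\to\mathbb R^N$ of which one block equals $\kappa a$, for some $\kappa\ge1$. Fix a degree $D\ge1$ and a base point $a\in\mathcal A$.

- A polynomial $p$ *represents* a function $f$ if $p(z(a')-z(a))=f(a')$ for all $a'\in\mathcal A$.
- The *moment vector* of a signed or vector-valued measure $c$ on $\mathcal A$ is $\sum_{a'}c(a')\otimes e_D(z(a')-z(a))$.

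Let $w_a(b)$ be the polynomial of degree at most $D$ and of minimum norm that represents $f_b$. It is linear in $b$, and the representation of degree one gives $|w_a(b)|\le2|b|$. By least squares, $w_a(b)$ is the moment vector of a signed measure $c_{a,b}$, linear in $b$, and
$$\sum_{a'}c_{a,b}(a')f_b(a')=|w_a(b)|^2.\tag{3}$$
Put $A(a)^2=\mathbb E_b|w_a(b)|^2$, which is positive.

The next proposition shows that no feature map of moderate size makes all these representations small.

**Proposition 6.** *If $D$ is fixed, $N\le r^{O(1)}$ and $|z|\le r^{\gamma'/4}$ on $\mathcal A$, then $A(a)\ge r^{-\gamma}$ for some $a\in\mathcal A$.*

**Proof.** Let $\varphi(a)=e^{-|z(a)|^2/2}\big(z(a)^{\otimes i}/\sqrt{i!}\big)_{i\ge0}$. Then $\langle\varphi(a),\varphi(a')\rangle=e^{-|z(a)-z(a')|^2/2}$. Set $\varphi=0$ outside $\mathcal A$.

Let $P$ project onto the span of the vectors $\varphi(a)\otimes(1,a)$. For $a\in\mathcal A$,
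$$|P(\varphi(a)\otimes(0,a))|^2\ge\frac{|a|^4}{1+|a|^2}\ge\frac16 .$$
Truncating $\varphi$ at degree $r^{2\gamma'/3}$ causes an error smaller than any power of $1/r$, and leaves dimension at most $\exp(r^{\gamma'})$. We may therefore apply Proposition 4 to a compression of $P$, with $y=a$. Since $b$ has the same second moment as $a$, we get, for independent $a$ and $b$,
$$\mathbb E\,h(a,b)\ge r^{-\gamma}/10,\qquad\text{where } h(a,b)=|P(\varphi(a)\otimes(0,b))|^2 .$$

Write $P(\varphi(a)\otimes(0,b))=\sum c'(a')\varphi(a')\otimes(1,a')$, and put $c(a')=c'(a')\langle\varphi(a),\varphi(a')\rangle$. Then $\sum c(a')f_b(a')=h(a,b)$. Expanding the Gaussian kernel around $z(a)$ gives
$$\sum_{i\ge0}\frac1{i!}\Big|\sum_{a'}c(a')(z(a')-z(a))^{\otimes i}\Big|^2=\Big|\sum_{a'}c'(a')\varphi(a')\Big|^2\le h(a,b).$$
Pairing $w_a(b)$ with the moment vector of $c$ yields $|w_a(b)|^2\ge h(a,b)/D!$. Hence some $a$ has $A(a)^2\ge r^{-\gamma}/(10D!)$. ∎

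### 5.2 Products of representations

The measures $c_{a,b}$ play the role of differential operators at $a$. To multiply two of them, we need the coefficients of one to be nearly constant as seen by the other. We arrange this by adding those coefficients to the feature map, with a large weight.

**Parameters.** We fix the following constants, in this order.

- $j=\lceil20\gamma/\gamma'\rceil+1$.
- $n$ is a Ramsey number that depends only on $j$. It is specified in Section 5.3.
- $\beta$ is given by Proposition 5 for $\alpha=\gamma'/10$ and all $s\le2j$.
- $n_1$ is an integer with $(j+1)\gamma'/(10n_1)\le\beta$, and $n_2=2j4^jn+1$.

We then put
$$K=r^{\gamma'/10},\qquad\kappa=K^{1/n_1},\qquad\theta=\kappa^{-1/4^{j}}.$$
Note that $r^{-\beta}\le\kappa^{-j-1}$.

**A sequence of feature maps.** Let $z_0(a)=a$ and $D_l=(4j)^l$. Given $z_l$, define $w^l_a(b)$, $c^l_{a,b}$ and $A_l(a)$ as above, with degree $2D_l$. Define the vector-valued measure
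$$x^l_{a,b}=\frac1{A_l(a)}\sum_{a'}c^l_{a,b}(a')\,(\delta_{a'}-\delta_a)\otimes e_{D_l}\big(z_l(a')-z_l(a)\big).$$
We call its last factor the *tag*.

The moment vector of $x^l_{a,b}$, for the map $z_l$, the degree $D_l$ and the base point $a$, is the image of $w^l_a(b)/A_l(a)$ under a linear map of norm $O(1)$. Let $X_l(a)$ be this moment vector, viewed as a linear function of $b$ and measured in the $L^2$-norm over $b$. Then $|X_l(a)|=O(1)$. We set
$$z_{l+1}=(\kappa_lz_l,\;KX_l),$$
where $\kappa_l=\kappa$ if $n_2$ divides $l$, and $\kappa_l=1$ otherwise.

For $l\le n_1n_2$, these maps have dimension $r^{O(1)}$ and norm $O(K^2)$. By Proposition 6, we can fix $a\in\mathcal A$ with $A_{n_1n_2}(a)\ge r^{-\gamma}$. We write $A_l=A_l(a)$. A representation at level $l$ gives one at level $l+1$ of no larger norm, so
$$2\ge A_0\ge A_1\ge\dots\ge A_{n_1n_2}\ge r^{-\gamma}.$$

Two applications of the pigeonhole principle give a multiple $l'$ of $n_2$, and a level $l_0$ with $l'<l_0\le l'+n_2-n$, such that
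$$A_{l'}\le\kappa^{j-1}A_{l'+n_2},\qquad A_{l_0+n}\ge\theta^{1/2}A_{l_0}.\tag{4}$$
Let $z=z_{l_0}$ and $\mathcal I=\{l_0+1,\dots,l_0+n\}$.

Each vector $y_l(b)=w^l_a(b)/A_l$ is the image of $b$ under a linear map of norm at most $2r^\gamma$. It is therefore $(r^\gamma,r^{-\gamma})$-stable. It lies in a space of dimension at most $r$, and $\mathbb E|y_l|^2=1$.

**Mixed differences.** For $l\in\mathcal I$, let $c_l$ be the image of $c^l_{a,b}/A_l$ under the map $a'\mapsto z(a')-z(a)$. For a polynomial $q$ and a set $S\subset\mathcal I$, define
$$q_S\big((u_l)_{l\in S}\big)=\sum_{T\subset S}(-1)^{|S\setminus T|}\,q\Big(\sum_{l\in T}u_l\Big).$$
Let $\Delta=2D_{l_0}$. For a polynomial $h$ in $(u_l)_{l\in S}$ and $0\le i\le j$, define the tensor
$$[h]_{S,i}=\int h\;\bigotimes_{l\in S}e_{i\Delta}(u_l)\;\prod_{l\in S}dc_l(u_l).$$

**Lemma 2.** *With probability $1-o(1)$ over $b$, the following holds. If $q$ has degree at most $2\Delta$ and represents the zero function for $z$ and $a$, then*
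$$\big|[q_S]_{S,i}\big|=O(\kappa^{-j-1})\,|q|$$
*for all $S\subset\mathcal I$ with $1\le|S|\le2j$ and all $i\le j$.*

**Proof.** Let $m_l(c)$ be the moment vector of $c$ for $z_l$, $D_l$ and $a$. It is the image of any later $m_{l''}(c)$ under a contraction. These contractions commute with $*$.

Given a vector-valued measure $c$, take a new independent column $b_l$ and form
$$c'=\sum_{a'}c(a')\otimes x^l_{a',b_l}.$$
Expanding first around $a'$ and then around $a$ gives
$$m_l(c')=\sum_{a'}c(a')\otimes\Big(e_{D_l}\big(z_l(a')-z_l(a)\big)*X_l(a')\Big).$$
The vector $K(X_l(a')-X_l(a))$ is a block of $z_{l+1}(a')-z_{l+1}(a)$, and $D_{l+1}>D_l$. Therefore, in the $L^2$-norm over $b_l$,
$$m_l(c')=m_l(c)*X_l(a)+O(K^{-1})\,|m_{l+1}(c)|.\tag{5}$$

Start from $c=\delta_a$, for which there is no error. Apply (5) to the levels of $S$ in decreasing order. All the moment vectors that occur have norm $O(1)$.

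Let $\xi_l(b)$ be the moment vector of $x^l_{a,b}$ for $z$, $2\Delta$ and $a$. We have shown that, for independent columns $(b_l)_{l\in S}$, the $*$-product of the $\xi_l(b_l)$ is within $O(1/K)$ in $L^2$ of the moment vector of a measure on $\mathcal A$.

The component of this product orthogonal to all such moment vectors has the form $T(\bigotimes_{l\in S}y_l(b_l))$, with $\|T\|_{\rm op}=O(1)$. By Proposition 5, its norm is at most $r^{-\beta}$ with probability $1-o(1)$ when all the $b_l$ are the same column $b$.

Finally, $q$ is orthogonal to every moment vector. Pairing $q$ with the product of the $\xi_l(b)$, and applying a contraction to each tag, gives $[q_S]_{S,i}$. ∎

### 5.3 Proof of Proposition 1

Fix a column $b$ that satisfies Lemma 2 and has $\frac12\le|y_l(b)|^2\le2$ at every level. Such a column exists by (2). Let $p=y_{l_0}(b)$. This polynomial has degree at most $\Delta$ and norm at most 2, and it represents $f_b/A_{l_0}$. The moments of each $c_l$ up to degree $4j\Delta$ have norm $O(1)$.

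We record four estimates, for non-empty subsets of $\mathcal I$ of size at most $2j$.

**(a)** *For $l\in\mathcal I$, we have $|[p_{\{l\}}]_{\{l\},0}|\ge\theta$.*

The total mass of $c^l_{a,b}$ is at most $|w^l_a(b)|$ in absolute value. By (3) and (4), the quantity is at least
$$\frac{A_l^2/2-2A_l/d}{A_lA_{l_0}}\ge\frac{\theta^{1/2}}4\ge\theta .$$
Here we use the assumption $d>r^\varepsilon$, which gives $1/d=o(A_l)$.

**(b)** *For $i\le j$, we have $|[(p^2)_S]_{S,i}|=O(1/\kappa)$.*

Since $f_b^2=d^{-2}$, the polynomial $p^2-(dA_{l_0})^{-2}$ represents zero. Its norm is $O(1)$, and constants have zero mixed differences. Lemma 2 applies.

**(c)** *If $|S|\ge j$ and $i\le j$, then $|[p_S]_{S,i}|=O(1/\kappa)$.*

The polynomial $p'=w^{l'}_a(b)/A_{l_0}$ represents the same function as $p$, and has norm at most $2\kappa^{j-1}$. The map $z$ contains $\kappa z_{l'}$ as a block. So, when $p'$ is written in the variable $z$, its coefficients of degree $k$ are divided by $\kappa^k$. Only degrees $k\ge|S|\ge j$ contribute to $p'_S$, which gives the bound for $p'$. Lemma 2, applied to $p-p'$, transfers it to $p$.

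**(d)** *If $S,T\subset U$ and $i<j$, then $|[p_Sp_T]_{U,i}|=O(1)\,|[p_S]_{S,i+1}|$.*

Indeed, $p_T\cdot\bigotimes_{l\in U}e_{i\Delta}(u_l)$ is the image of $\bigotimes_{l\in U}e_{(i+1)\Delta}(u_l)$ under a linear map of norm $O(|p|)$. The integral $[p_S]_{U,i+1}$ then factors into $[p_S]_{S,i+1}$ and bounded moments of the remaining measures.

**The Ramsey argument.** Call $S$ *$i$-heavy* if $|[p_S]_{S,i}|\ge\theta^{3^i}$. Since $\theta^{3^j}=\kappa^{-(3/4)^j}$, estimate (c) shows that no set of size between $j$ and $2j$ is $i$-heavy, for any $i\le j$.

Let $n'\ge2j$ be such that, for each $k<j$, every two-colouring of the $k$-subsets of an $n'$-set has a monochromatic set of size $2k$. If $n$ is large enough in terms of $j$, Ramsey's theorem gives $\mathcal I'\subset\mathcal I$ of size $n'$ with the following property. For subsets of $\mathcal I'$ of size at most $2j$, being $i$-heavy depends only on $i$ and on the size.

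We claim that, for every $i<j$, the subsets of $\mathcal I'$ of some size $k\in[i+1,2j]$ are $i$-heavy. For $i=0$, this is (a). For $i=j-1$, it is the contradiction that we seek.

Assume the claim for some $i<j-1$. Then $k<j$. Suppose that no subset of $\mathcal I'$ with size in $(k,2k]$ is $(i+1)$-heavy. The identity $p(\sum_{l\in U}u_l)=\sum_{S\subset U}p_S$ and Möbius inversion give the product rule
$$(p^2)_U=\sum_{S\cup T=U}p_Sp_T .$$

Take $U\subset\mathcal I'$ with $|U|=2k$. Either $S$ and $T$ are complementary sets of size $k$, or one of them has more than $k$ elements. Put $v_S=[p_S]_{S,i}$. By (b) and (d),
$$\Big|\sum_{S\subset U,\,|S|=k}v_S\otimes v_{U\setminus S}\Big|=O(\theta^{3^{i+1}}).$$

Contract the factor of index $l$ with a standard Gaussian vector $g_l$, independently for each $l\in\mathcal I'$. This turns each $v_S$ into a real number $t_S$. There are only $O(1)$ sets. By anti-concentration and Markov's inequality, there is an outcome for which, with a constant $c>0$,
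$$|t_S|\ge c\,\theta^{3^i}\ \text{ for all }S,\qquad\Big|\sum_{S\subset U,\,|S|=k}t_S\,t_{U\setminus S}\Big|=O(\theta^{3^{i+1}})\ \text{ for all }U .$$

By the choice of $n'$, there is a set $U$ within which all the $t_S$ have the same sign. For this set, the sum is at least $c^2\theta^{2\cdot3^i}$. This is impossible, because $\theta\to0$. The claim follows, and so does Proposition 1. ∎

## 6 Obtaining binary decompositions

The remaining steps are known [12, 18, 19, 20], and we recall them briefly.

**Proof of Theorem 1.** Replacing $X$ by the sign matrix $2X-11^\top$ changes the rank by at most one. So consider a sign matrix of rank at most $r$, with $r$ large, and take the submatrix $M$ of Proposition 1.

*A nearly constant submatrix.* Factor $M$ by its singular value decomposition, as in Proposition 3. Keep the rows and columns whose vectors have squared norm at most 2, which is at least half of each. After scaling and padding, they are represented by unit vectors with inner products $M_{ab}/(2d)$, where $d\le r^\varepsilon$. By symmetry, assume that $+1$ is the majority value.

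A random half-space contains both vectors of a pair with probability
$$q_\pm=\frac14\pm\frac1{2\pi}\arcsin\frac1{2d},$$
according to the sign of the entry. Intersect $T=O(d\log r)$ independent half-spaces, with $(q_-/q_+)^T\le1/(8r)$. Let $\mu_\pm$ be the densities of the surviving entries of each sign. Then $\mathbb E[\mu_+-4r\mu_-]\ge q_+^T/4$. Hence some submatrix of density $\exp(-O(r^\varepsilon\log r))$ has at most a fraction $1/(4r)$ of negative entries.

*A constant submatrix.* At least half of its rows have a fraction at most $1/(2r)$ of negative entries. Choose at most $r$ of these rows that span the others. Delete every column in which a chosen row is negative; at least half of the columns remain. On them, each of our rows is constant, and it has too few negative entries to be equal to $-1$. We have found a constant submatrix of density $\exp(-O(r^\varepsilon\log r))$.

*A protocol.* Suppose that every sign matrix of rank at most $r$ has a constant submatrix of density $2^{-h(r)}$, with $h$ non-decreasing. The theorem of Nisan and Wigderson [19], in the form given in [18], then bounds the communication complexity by $O(\log^2r+h(r)\log r)$. Here this is $O(r^\varepsilon\log^2r)$, and $\varepsilon$ was arbitrary. The leaves of the protocol with output 1 are the factors $u_iv_i^\top$. ∎

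**Consequences.** The non-negative rank of a binary matrix of rank $r$ is at most $\exp(r^{o(1)})$.

Likewise, a graph whose adjacency matrix has rank $r$ has chromatic number at most $\exp(r^{o(1)})$. To see this, colour each vertex $v$ by the leaf of the protocol that contains the entry $(v,v)$.

## 7 Conclusion

We have shown that a binary matrix of rank $r$ has an exact decomposition into $\exp(r^{o(1)})$ binary factors. The proof works with the nuclear norm, and uses the binary structure only through the identity $f_b^2=\text{constant}$.

The log-rank conjecture remains open. Our exponent tends to zero very slowly, because of the nested thresholds in Proposition 2 and the use of Ramsey's theorem. Polynomial dependences in these two steps would be the natural next goal. The proof also gives no efficient way to find the factors.

## Appendix A: Proof of Lemma 1

We take many copies of the uniform state on $W$ and use a recovery map to produce more. The recovered copies stay in a space not much larger than $W$. This bounds a conditional entropy, and a covering argument turns that bound into a list.

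Let $\tau=\theta^5$, $t=\lceil r^{\gamma/2}\rceil$ and $\bar s=\lceil r^{2\gamma}\rceil$. In this appendix, all implied constants are absolute.

### A.1 Labelled copies

Let $A=\mathbb C^N$ and $F=\mathbb C^r\otimes\mathbb C^r$. We call the two factors of $F$ the *vector* and the *label*. Let $\mathcal D_s\subset F^{\otimes s}$ be the space of symmetric tensors whose $s$ labels, in the standard basis, are distinct. It is the direct sum of the spaces $(\mathbb C^r)^{\otimes Y}$, over the sets $Y$ of $s$ labels.

Let $\iota_s$ be the normalized projector onto $\bigoplus_YW^{\otimes Y}$. The following facts hold for $s\le\bar s$.

**(i)** We have $H(\iota_s)=\log\binom rs+s\log D$. Tracing out one factor gives $\iota_{s-1}$. Comparing supports and dimensions gives $\iota_s\preceq2s\,\iota_{s-1}\otimes\iota_1$, where $\iota_1=P_W\otimes I/(rD)$.

**(ii)** Let $\psi=r^{-1/2}\sum_{y=1}^r\zeta_yw_y\otimes e_y$. Here the $\zeta_y$ are uniform phases, the $w_y$ are uniform in an orthonormal basis of $W$, and all are independent. The compression of $\mathbb E(\psi\psi^*)^{\otimes s}$ to $\mathcal D_s$ is a multiple of $\iota_s$, of trace at least $1-s^2/r$. Indeed, the phases cancel the terms between different label sets.

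**(iii)** A state on $\mathcal D_s$ has entropy at most $\log\binom rs+sH(\sigma_1)$, where $\sigma_1$ is its marginal on one vector. To see this, delete the blocks between different label sets, and use subadditivity and concavity.

### A.2 Producing more copies

Fix any finitely supported distribution on admissible pairs. Let
$$\iota=(\varphi\varphi^*)^{\otimes(t+1)}\otimes\iota_{\bar s},\qquad\sigma=\mathbb E\,\iota .$$

Start from $s=\lceil r^\gamma\rceil$, and repeatedly increase $s$ by $\ell=\lceil\tau s\rceil$. At least $\gamma\log r/(3\tau)$ steps stay below $\bar s$. At each step, put $B=A^{\otimes t}F^{\otimes s}$ and $C=F^{\otimes\ell}$. Let $A_0$ and $F_0$ be one further copy of each space.

By the chain rule, the sum of $I(F_0:C|B)$ over the steps is at most $4\log r$, and the sum of $I(A_0:C|B)$ is at most $2/\theta$. Averaging (1) over the steps, we find one step and one map $\mathcal R=\mathcal R_\omega$ that recover

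- $\sigma_{F_0BC}$ with squared fidelity $1-O(\tau/\gamma)$, and
- $\sigma_{A_0BC}$ with squared fidelity $1-O(\tau/(\gamma\theta\log r))=1-o(\rho)$.

Project $\varphi^{\otimes t}\otimes\psi^{\otimes s}$ onto $A^{\otimes t}\otimes\mathcal D_s$ and apply $\mathcal R$. Let $\Psi$ be a purification of the result, that is, a vector in a larger tensor product with this marginal. It is symmetric in the copies of $A$ and in the copies of $F$. By (ii), averaging its marginal over $\psi$ gives $(1-o(\tau))\mathcal R(\iota_B)$.

Let $P_i$ be the projector $\varphi\varphi^*$ on the $i$th copy of $A$, and let $Q_i=I-P_i$. Let $P_\psi$ be the projector $\psi\psi^*$ on the first copy of $F$.

The state $\sigma$ has no antisymmetric part between $F_0$ and the first copy of $F$. The recovered state therefore has an antisymmetric part of weight $O(\tau/\gamma)$. The map $\mathcal R$ does not act on $F_0$, which remains equal to $\psi$. So this weight is $\frac12\mathbb E|(I-P_\psi)\Psi|^2$, up to an error $O(\bar s/\sqrt r)=o(\tau)$ from (ii). The same argument applies to $A_0$. Thus
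$$\mathbb E|(I-P_\psi)\Psi|^2=O(\tau/\gamma),\qquad\mathbb E|Q_1\Psi|^2=o(\rho).\tag{6}$$

Let $\nu=\frac1t\sum_iQ_i$. Let $\chi$ be the piecewise linear function equal to 1 on $[0,\rho/2]$ and to 0 on $[\rho,1]$. Put $\Phi=\chi(\nu)\Psi$. By (6) and Markov's inequality, $\mathbb E|\Phi|^2=1-o(1)$.

Let $R_i$ be $R$ acting on the $i$th copy of $A$ and on the vector of the first copy of $F$. Put $\bar R=\frac1t\sum_iR_i$. Expanding the square and using condition (a), we have
$$\operatorname{tr}\iota(\bar R-\lambda)^2\le\rho^2+1/t .$$
Since $\mathcal R(\sigma_B)=\sigma_{BC}$, the same bound holds for $\mathbb E|(\bar R-\lambda)\Psi|^2$. The operator $\bar R$ changes $\nu$ by at most $1/t$, so its commutator with $\chi(\nu)$ has norm $O(1/(\rho t))$. Hence
$$\mathbb E|(\bar R-\lambda)\Phi|^2=O(\rho^2).\tag{7}$$

### A.3 The recovered copies lie in a small space

Let $\Lambda=\big((I-\varphi\varphi^*)\otimes I\big)R(\varphi\otimes I)$, a contraction from $\mathbb C^r$ to $A\otimes\mathbb C^r$. Let $E$ be spanned by the eigenvectors with eigenvalue above $\rho$ of the two matrices
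$$R_\varphi\qquad\text{and}\qquad\operatorname{tr}_A(\Lambda P_W\Lambda^*).$$
The second matrix has trace at most $D$. So $W\subset E$, and by condition (b), $\dim E\le2r^{\gamma^2}D$. The space $E$ does not depend on $\psi$.

Let $\Pi=I-P_E$, acting on the first vector. We split $R_i$ into four blocks according to $P_i$ and $Q_i$, and bound the contribution of each to $\Pi\bar R\Phi$.

**The blocks $P_iR_iP_i$.** They average to $(1-\nu)R_\varphi$, and $\|\Pi R_\varphi\|_{\rm op}\le\rho$. They contribute at most $\rho$.

**The blocks $Q_iR_iQ_i$.** Their average commutes with $\nu$ and lies between $0$ and $\nu$. They contribute at most $\rho$.

**The blocks $P_iR_iQ_i$.** Since $R^2\preceq R$, we have $\|\Pi P_iR_i\|_{\rm op}^2\le\|\Pi R_\varphi\Pi\|_{\rm op}\le\rho$. Also $|Q_i\Phi|^2\le\rho$. They contribute at most $\rho$.

**The blocks $Q_iR_iP_i$.** Their average has norm at most $\sqrt{2\rho}$ on the space $\{\nu\le\rho\}$, because its adjoint has this bound on $\{\nu\le2\rho\}$. So replacing $\Phi$ by $P_\psi\Phi=\psi\otimes\Phi_0$ costs at most $\sqrt{2\rho}\,|(I-P_\psi)\Phi|$.

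After this replacement, the $i$th term is $\Xi\otimes\varphi_i^*\Phi_0$. Here $\varphi_i^*$ contracts the $i$th copy of $A$, and $\Xi=\Pi\Lambda\psi$ occupies that copy and the first copy of $F$.

By the definition of $E$, contracting $\Xi$ with a unit vector of $A$ leaves norm at most $\sqrt\rho$. Thus the marginal of $\Xi$ on $A$ has operator norm at most $\rho$. It is also supported on $\varphi^\perp$. The inner product of two distinct terms $i,k$ is therefore at most $\rho\,|Q_i\Phi_0|\,|Q_k\Phi_0|\le\rho^2$. The average of the terms has squared norm at most $\rho^2+1/t$.

Together with (6), these bounds give $\mathbb E|\Pi\bar R\Phi|^2=O(\rho^2)$. By (7) and $\lambda\ge\theta$,
$$\mathbb E|\Pi\Phi|^2=O(\rho^2/\theta^2)=o(\tau).\tag{8}$$

### A.4 The entropy bound

Apply the monotonicity of relative entropy to $\iota_B$ and $\sigma_B$, and average over the pair. This gives
$$H(C|B)_\sigma\le\mathbb E\big[H(\mathcal R(\iota_B))-H(\iota_B)\big].\tag{9}$$
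The copies of $A$ contribute at most $t\log N=o(\ell)$ to the first entropy. We split the marginal on the copies of $F$ into two parts, using $\chi(\nu)^2$ and $1-\chi(\nu)^2$. This split costs at most $\log2$.

The second part has expected weight $o(1)$. Its rank is at most $N^tr^{2\ell}\operatorname{rank}\iota_B$, so its entropy is at most $H(\iota_B)+3\ell\log r$.

For the first part, we use (iii). We bound the entropy of its marginal on one vector by the cross-entropy with the state
$$(1-2\tau)\frac{P_W}D+\tau\frac{P_E}{\dim E}+\tau\frac Ir .$$
Minus the logarithm of this state is at most
$$\log D+3\tau+3\gamma^2\log r\,(I-P_W)+2\log r\,(I-P_E).$$
By (6) and (8), the expected weights outside $W$ and outside $E$ are $O(\tau/\gamma)$ and $o(\tau)$. The expected excess over $\log D$ is thus $O(\gamma\tau\log r)$ for each of the $s+\ell$ copies.

Since $(s+\ell)\tau\le2\ell$ and $\binom r{s+\ell}\le r^\ell\binom rs$, the right-hand side of (9) is at most $\ell\log(rD)+O(\gamma\ell\log r)$. Let $B'=A^{\otimes(t+1)}F^{\otimes(\bar s-1)}$. The chain rule and strong subadditivity give
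$$H(F|B')_\sigma\le\log m-\gamma\log r,\qquad\text{where }m=r^{1+C_0\gamma}D\tag{10}$$
and $C_0$ is an absolute constant.

### A.5 The list

Let $\mathcal Z$ be the set of matrices on $B'\otimes F$ with $0\preceq Z\preceq I$ and $\operatorname{tr}_FZ\preceq mI$. We claim that
$$\max_{Z\in\mathcal Z}\operatorname{tr}(Z\sigma)\ge1/\log r .$$

Otherwise, semidefinite duality gives $P,Q\succeq0$ with $\sigma\preceq P+Q\otimes I$ and $\operatorname{tr}P+m\operatorname{tr}Q<1/\log r$. Following [8], consider the contraction $T=(Q\otimes I)^{1/2}(P+Q\otimes I)^{-1/2}$. It satisfies $T\sigma T^*\preceq Q\otimes I$ and
$$1-\operatorname{Re}\operatorname{tr}(T\sigma)\le\operatorname{Re}\operatorname{tr}\big[(I-T)(P+Q\otimes I)\big]\le\operatorname{tr}P .$$
After normalization, $T\sigma T^*$ is within $O((\log r)^{-1/2})$ of $\sigma$ in nuclear norm. It is at most $2Q\otimes I$, so its conditional entropy is at least $-\log(2\operatorname{tr}Q)\ge\log m$. By continuity, $H(F|B')_\sigma\ge\log m-o(\log r)$. This contradicts (10) and proves the claim.

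The distribution on admissible pairs was arbitrary. By the minimax theorem, a single $Z\in\mathcal Z$ has $\operatorname{tr}(Z\iota)\ge1/\log r$ for every admissible pair.

For such a pair, let $G=\operatorname{tr}_{B'}[Z(\iota_{B'}\otimes I)]$. Then $0\preceq G\preceq I$ and $\operatorname{tr}G\le m$. By (i),
$$\operatorname{tr}(G\iota_1)\ge\frac1{2\bar s\log r}.$$

The entries of $G$ are $\operatorname{tr}(Z_{pq}\iota_{B'})$, where the $Z_{pq}$ are the blocks of $Z$ in a basis of $F$. These blocks satisfy
$$\sum Z_{pq}Z_{pq}^*=\sum Z_{pq}^*Z_{pq}=\operatorname{tr}_FZ^2\preceq mI .$$
The set of all the matrices $G$ therefore has Gaussian width $O(\sqrt{m\log\dim B'})$. By Sudakov's inequality, it contains a net of radius $\sqrt{rD}/(4\bar s\log r)$ in Frobenius norm, of size $\exp(r^{O(\gamma)})$.

Since $|\iota_1|=(rD)^{-1/2}$, the nearest member $G'$ of the net has $\operatorname{tr}(G'\iota_1)\ge1/(4\bar s\log r)$. Let $\Omega$ be the partial trace of $G'/r$ over the label. Then
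$$0\preceq\Omega\preceq I,\qquad\operatorname{tr}\Omega\le r^{C_0\gamma}D,\qquad\operatorname{tr}(\Omega P_W)\ge\frac D{4\bar s\log r}.$$
These matrices form the required list. ∎
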